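\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\mono}[2]{\langle #1 \mid #2\rangle}
\newcommand{\df}{\mathrm{def}}
\newcommand{\std}{\mathrm{std}}
\newcommand{\pr}[1]{\mathit{#1}}

\begin{document}

\title{Complete Cyclic Proofs for Multiplicity Equivalence in Inductive Systems of Bounded Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The cyclic proof system of Iosif and Serban is complete for entailments between inductive predicates under four restrictions. One of them, finite variable instantiation, makes rules with the same constraint distribute their variables among subgoals in the same way. We ask whether \emph{equalities} between predicates can still be proved without it. We work in the Herbrand interpretation, with ranked rules whose constraints equate the goal variables with terms over the subgoal variables. We assume \emph{bounded lag}: the arguments of a subgoal always lie at nearly the same depth. Entailment is undecidable in this class, even for unambiguous predicates. We give four inference rules which, with auxiliary predicates allowed, are sound and complete for \emph{multiplicity equivalence}, the property that two predicates have equally many unfolding trees on every tuple of terms. Hence multiplicity equivalence, and ordinary equivalence of unambiguous predicates, are decidable in this class. The argument gives no complexity bound.
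\end{abstract}

\section{Introduction}

A relation between trees usually has many inductive definitions, which may take the trees apart in different ways. To replace one definition by another, one must know that they have the same least solution. Proof systems for inductive predicates treat this question as a pair of entailments and establish each separately.

Iosif and Serban \cite{IS17} give a cyclic proof system for such entailments. It is complete for systems that are \emph{ranked}, \emph{non-filtering} and \emph{non-overlapping} and have the \emph{finite variable instantiation} (fvi) property. The first two conditions concern single rules. The last two compare rules, and ensure that all predicates decompose a tuple of trees in the same way, as the states of a tree automaton do. For instance, fvi forbids a system to contain both
\[
\begin{array}{rcl}
\pr{eq}(f(x_1,x_2),f(y_1,y_2)) &\leftarrow& \pr{eq}(x_1,y_1),\ \pr{eq}(x_2,y_2),\\
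\pr{mir}(f(x_1,x_2),f(y_1,y_2)) &\leftarrow& \pr{mir}(x_1,y_2),\ \pr{mir}(x_2,y_1),
\end{array}
\]
the usual recursive rules for equality and for mirror images.

For entailments, fvi cannot simply be dropped: the problem becomes undecidable, even if no tuple has two unfolding trees for the same predicate (Theorem~\ref{thm:undec}). This does not settle the question we started from. \emph{Does an equality between two predicates have a cyclic proof even when their rules group the subterms differently?}

We show that it does, provided that the equality counts unfolding trees and the system has bounded lag. We consider ranked rules $p(\vec t)\leftarrow q_1(\vec z_1),\ldots,q_n(\vec z_n)$ in which each variable of $\vec t$ occurs exactly once among the subgoals. Bounded lag means that, however far a predicate is unfolded, the depths of the arguments of any one subgoal differ by at most a constant. Rules may overlap, repeat variables in $\vec t$, and permute and regroup variables freely. For these systems we prove the following.
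\begin{enumerate}
\item A cyclic calculus with four rules, whose proofs may define auxiliary predicates, derives exactly the valid linear identities between numbers of unfolding trees (Theorems~\ref{thm:sound} and~\ref{thm:complete}).
\item These identities are decidable (Theorem~\ref{thm:dec}). So are the equivalence of two unambiguous predicates and the inclusion of a product of regular tree languages in an unambiguous predicate (Corollary~\ref{cor:unamb}).
\end{enumerate}

The completeness proof is algebraic. We choose an infinite family of generators for \emph{all} functions from tuples of trees to $\mathbb{Q}$, and give each generator an inductive definition. Suitably aligned identities between generators can then be proved by unfolding alone. Under bounded lag, finitely many such identities suffice to relate a given system to the generators. Their proofs use finitely many of the definitions, and these become the auxiliary predicates of a finite cyclic proof.

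\subsubsection*{Related Work}

The framework and the four restrictions are those of \cite{IS17}. Our infinite descent rule follows Brotherston and Simpson \cite{BS11}, with the requirement of \cite{IS17} that backlinks lead to ancestors. Proving two objects equal because they solve the same guarded equations goes back to Salomaa \cite{Sal66}. Certifying equivalence through an intermediate automaton is familiar for weighted tree automata \cite{EM10}.

Relations of the kind considered here, without the lag condition, have been studied as rational tree relations by Raoult \cite{Rao97} and Radmacher \cite{Rad08}, as synchronized tree languages by Gouranton, R\'ety and Seidl \cite{GRS01}, and as logic programs by Limet and Salzer \cite{LS06}. We know of no earlier decision procedure for multiplicity equivalence that allows branching rules to regroup the components of a tuple.

Deciding equivalence of unambiguous automata by counting runs is the method of Stearns and Hunt \cite{SH85} for words and of Seidl \cite{Sei90} for trees. Tree automata are systems of lag zero, so Theorem~\ref{thm:dec} extends the decidability part of Seidl's result. Harju and Karhum\"aki \cite{HK91} decide multiplicity equivalence of multitape automata, whose inclusion problem is also undecidable. Their theorem allows unbounded lag but concerns words, so it is incomparable with ours. Bounded lag is a classical notion for word transducers \cite{FS93}.

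When all predicates are unary, our systems define homomorphic images of regular tree languages. Inclusion is then decidable \cite{CGGR16}, and weighted versions are studied by Maletti and N\'asz \cite{MN23,Nasz23}. The difficulty addressed here begins at arity two.

We choose generators modulo, among other things, the functions of finite partition rank in the sense of Naslund \cite{Nas20}. The principle that indecomposable elements behave like independent variables comes from the work of Ananyan and Hochster \cite{AH20} and of Erman, Sam and Snowden \cite{ESS19} on polynomials. Lemma~\ref{lem:products} is a multilinear analogue that also accounts for equations between terms. We prove it directly.

\section{Preliminaries}

We write $[k]=\{1,\ldots,k\}$. The signature $\Sigma$ is finite, has one sort and contains a constant. Its set of ground terms is $\T$. The \emph{height} of a nonempty tuple of ground terms is the largest height of a component. A \emph{position} of a tuple $\vec t=(t_1,\ldots,t_k)$ is a word $i\beta$, where $i\in[k]$ and $\beta$ is a position of $t_i$. Its \emph{depth} is the length $|\beta|$. We denote by $\F_k$ the vector space of all functions $\T^k\to\mathbb{Q}$, so that $\F_0=\mathbb{Q}$. Predicates have arity at least one.

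\subsection{Inductive Systems and Multiplicities}

\begin{definition}
A \emph{monomial} of arity $k\geq 0$ has the form
\[C=\mono{\vec t}{q_1(\vec z_1),\ldots,q_n(\vec z_n)},\qquad n\geq0,\]
where the \emph{head} $\vec t$ is a $k$-tuple of terms and the concatenation $\vec z_1\cdots\vec z_n$ lists each variable of $\vec t$ exactly once. The $q_i(\vec z_i)$ are its \emph{atoms}. Monomials are identified up to renaming variables and permuting atoms. An \emph{expression} is a finite formal $\mathbb{Q}$-linear combination of monomials of the same arity.
\end{definition}

We abbreviate $\mono{\vec z}{q(\vec z)}$ to $q$. Suppose that each predicate $q$ denotes a function $\sem{q}$ of the appropriate arity. We put
\[\sem{C}(\vec u)=\prod_{i=1}^n\sem{q_i}(\vec z_i\sigma)\quad\text{if }\vec u=\vec t\sigma,\]
and $\sem{C}(\vec u)=0$ if $\vec u$ is not an instance of $\vec t$. This extends linearly to expressions.

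Let $A=q(\vec z)$ be an atom of $C$, and let $C'$ be a monomial with the arity of $q$, head $\vec s$ and fresh variables. The monomial $C[A/C']$ results from $C$ by replacing $\vec z$ with $\vec s$ in the head, and $A$ with the atoms of $C'$. We define $C[A/H]$ for an expression $H$ by linearity. A tuple is an instance of the new head exactly when it has the form $\vec t\sigma$ with $\vec z\sigma$ an instance of $\vec s$. Therefore
\begin{equation}\label{eq:subst}
\sem{C[A/H]}\text{ is computed like }\sem{C},\text{ with }\sem{H}(\vec z\sigma)\text{ as the factor for }A.
\end{equation}

\begin{definition}\label{def:system}
A monomial is \emph{ranked} if each of its variables has an occurrence of positive depth in the head. A \emph{system} $\sys$ is a finite set of predicates, each with a \emph{definition} $\df(p)$, which is a linear combination of ranked monomials over these predicates, of the arity of $p$. The monomials of $\df(p)$ are the \emph{rules} for $p$. The system is \emph{plain} if all rules have coefficient $1$.
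\end{definition}

By induction on height, the equations $\sem{p}=\sem{\df(p)}$ have a unique solution, and its values are computable. In a plain system, $\sem{p}(\vec u)$ is the number of \emph{unfolding trees} of $p(\vec u)$, that is, of ways to derive it by the rules. The support of $\sem p$ is then the least solution $\mu\sys(p)$, and $p$ is \emph{unambiguous} if $\sem{p}\leq1$.

We say that $p$ \emph{entails} $q$ if $\mu\sys(p)\subseteq\mu\sys(q)$. The predicates are \emph{equivalent} if $\mu\sys(p)=\mu\sys(q)$, and \emph{multiplicity equivalent} if $\sem{p}=\sem{q}$. For unambiguous predicates the last two notions coincide.

We display a rule as $p(\vec t)\leftarrow q_1(\vec z_1),\ldots,q_n(\vec z_n)$. In the notation of \cite{IS17}, its goal is $p(\vec x)$ and its constraint is $\bigwedge_i x_i\approx t_i$. Such a rule is non-filtering, since any values of the subgoal variables extend to a model of the constraint.

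\begin{example}\label{ex:sys}
Take a constant $a$ and a binary symbol $f$. Add the following rules to the rule for $\pr{eq}$ in the introduction:
\[
\begin{array}{l}
\pr{eq}(a,a)\leftarrow\top\qquad \pr{all}(a)\leftarrow\top\qquad \pr{all}(f(x,y))\leftarrow\pr{all}(x),\pr{all}(y)\\[2pt]
\pr{ne}(a,f(x,y))\leftarrow\pr{all}(x),\pr{all}(y)\qquad \pr{ne}(f(x,y),a)\leftarrow\pr{all}(x),\pr{all}(y)\\[2pt]
\pr{ne}(f(x_1,x_2),f(y_1,y_2))\leftarrow\pr{ne}(x_1,y_1),\pr{all}(x_2),\pr{all}(y_2)\\[2pt]
\pr{ne}(f(x_1,x_2),f(y_1,y_2))\leftarrow\pr{eq}(x_1,y_1),\pr{ne}(x_2,y_2).
\end{array}
\]
The three predicates are unambiguous, and $\pr{ne}$ holds of the pairs of distinct trees. Over any signature, we write $\pr{all}$ for the analogous predicate that accepts every term once.\qed
\end{example}

\subsection{Flat Systems}

A system is \emph{flat} if every component of every head is a constant or a function symbol applied to variables, and no head repeats a variable. Two such heads are either equal up to renaming or have no common instance. So plain flat systems are non-overlapping in the sense of \cite{IS17}, as well as ranked and non-filtering. The fvi property would further require rules with the same head to partition its variables into atoms in the same way. The last two rules of Example~\ref{ex:sys} violate it.

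\begin{theorem}\label{thm:undec}
The following are undecidable for unary predicates $p,q$ of plain flat systems whose predicates have arity at most two:
\begin{enumerate}
\item entailment and disjointness, even if $p$ and $q$ are unambiguous;
\item equivalence, even if $\sem{p}\leq2$ and $q$ is unambiguous;
\item whether $p$ is unambiguous.
\end{enumerate}
\end{theorem}

Counterexamples can be enumerated, so no effective calculus is sound and complete for entailment, or for equivalence, in flat systems. We therefore turn to multiplicity equivalence.

\section{Cyclic Proofs for Multiplicity Equivalence}

For tree automata, the linear relations between the functions $\sem{q}$ form a finite-dimensional space, and a basis of it can serve as induction hypothesis. Without fvi, repeated unfolding compares products such as
\[r(x_1,x_2)\,r(x_3,x_4)\,r(x_5,x_6)\cdots\quad\text{and}\quad s(x_1)\,r(x_2,x_3)\,r(x_4,x_5)\cdots,\]
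which have unboundedly many variables and admit no common splitting. Our calculus deals with them by rewriting one atom at a time.

\subsection{Inference Rules}

A \emph{sequent} $\vdash E$ consists of an expression of positive arity. It is \emph{valid} if $\sem{E}=0$, and a tuple on which $\sem E$ does not vanish is a \emph{counterexample}. Thus $\vdash p-q$ asserts multiplicity equivalence.

\begin{figure}[htb]
\[
(\mathrm{AX})\ \dfrac{\top}{\vdash 0}\qquad\quad
(\mathrm{U})\ \dfrac{\vdash E+c\,C[A/\df(q)]}{\vdash E+c\,C}\qquad\quad
(\mathrm{ID})\ \dfrac{\top}{\vdash E}\ \text{with a pivot}
\]
\[
(\mathrm{SB})\ \dfrac{\vdash q-H\qquad\vdash E+c\,C[A/H]}{\vdash E+c\,C}\quad
\begin{array}{l}\text{each variable of $A$ has an occurrence}\\ \text{of positive depth in the head of $C$}\end{array}
\]
\caption{The inference rules. Here $E$ and $H$ are arbitrary expressions, $c\in\mathbb{Q}$, and $A=q(\vec z)$ is an atom of the monomial $C$.}\label{fig:rules}
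\end{figure}

The rules are shown in Figure~\ref{fig:rules}. Rule (U) unfolds an atom, and (SB) replaces an atom by an expression that is proved equal to it. Since $E$ is arbitrary, either rule can be applied to one summand of a sum without first collecting like terms. The edge from the consequent of (SB) to its \emph{left} antecedent is a \emph{progress edge}. A \emph{pivot} for (ID) is an ancestor with the same sequent, such that the path from it to the leaf contains a progress edge.

\begin{definition}
Let $E$ be an expression over $\sys$. A \emph{proof} of $\vdash E$ consists of a system $\sys'$, obtained by adding finitely many auxiliary predicates and their definitions to $\sys$, and a finite tree of rule instances over $\sys'$ with root $\vdash E$, in which every leaf is closed by (AX) or (ID).
\end{definition}

Whether a given object is a proof is a decidable syntactic question.

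\begin{example}
In Example~\ref{ex:sys}, let $H=\mono{x,y}{\pr{all}(x),\pr{all}(y)}-\pr{eq}$. To prove $\vdash\pr{ne}-H$, unfold each atom once. The monomials whose heads contain $a$ cancel, and the others have head $(f(x_1,x_2),f(y_1,y_2))$. Omit this head, and write $N_i$ for $\pr{ne}(x_i,y_i)$, $Q_i$ for $\pr{eq}(x_i,y_i)$ and $A_i$ for $\pr{all}(x_i),\pr{all}(y_i)$. The remaining sequent is
\[\vdash N_1A_2+Q_1N_2+Q_1Q_2-A_1A_2.\]
Two applications of (SB) with $H$ turn it into
\[\vdash (A_1-Q_1)A_2+Q_1(A_2-Q_2)+Q_1Q_2-A_1A_2,\]
which is $\vdash 0$. Both left antecedents are $\vdash\pr{ne}-H$, and (ID) closes them with the root as pivot.\qed
\end{example}

\subsection{Restricting the Set of Rules}

The \emph{depth of a variable} in a monomial is the least depth of its occurrences in the head. The \emph{lag} of an atom is the largest difference between the depths of two of its variables. A \emph{partial unfolding} of $p$ is a monomial obtained from $p$ by repeatedly replacing an atom with a rule for its predicate.

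\begin{definition}
A system has \emph{bounded lag} if there is a common bound on the lags of all atoms in all partial unfoldings of its predicates.
\end{definition}

\begin{example}\label{ex:lag}
The system of Example~\ref{ex:sys} has lag zero. The lag remains bounded if we add a unary symbol $g$ and the overlapping rules
\[p(f(x,x))\leftarrow p(x)\qquad\text{and}\qquad p(f(x,g(y)))\leftarrow\pr{eq}(x,y).\]
The system with rules $d(a,a)\leftarrow\top$ and $d(g(x),g(g(y)))\leftarrow d(x,y)$ has unbounded lag, although it meets all four restrictions of \cite{IS17}.\qed
\end{example}

\begin{lemma}\label{lem:tests}
If all atoms of all rules have lag zero, then the system has bounded lag. This covers all flat systems and all systems with only unary predicates. For systems in which no head repeats a variable, bounded lag is decidable in polynomial time.
\end{lemma}

We shall use bounded lag through the following record of how the arguments of an atom are placed relative to each other.

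\begin{definition}
A \emph{frame} of arity $k$ is a pair $\lambda=(o,\prec)$, where $o:[k]\to\mathbb{N}$ has minimum $0$ and $\prec$ is a linear order on $[k]$. The \emph{standard frame} $\std$ has $o=0$ and the usual order. Under $\lambda$, a position $i\beta$ has \emph{$\lambda$-depth} $o(i)+|\beta|$, and positions are ordered lexicographically, using $\prec$ on the first letter.

The \emph{anchor} of a variable in a monomial is the first of its occurrences of least $\lambda$-depth. Let an atom $q(z_1,\ldots,z_m)$ have anchors $\alpha_1,\ldots,\alpha_m$, of $\lambda$-depths $d_1,\ldots,d_m$. Its \emph{level} is $\ell=\min_j d_j$. Its \emph{induced frame} is $(o',\prec')$, where $o'(j)=d_j-\ell$, and $j\prec'j'$ iff $\alpha_j$ precedes $\alpha_{j'}$.
\end{definition}

\begin{lemma}\label{lem:compose}
Let the atom $A$ of $C$ have level $\ell$ and induced frame $\lambda'$ under $\lambda$. An atom of $C'$ that has level $\ell'$ and induced frame $\lambda''$ under $\lambda'$ has, in $C[A/C']$ under $\lambda$, level $\ell+\ell'$ and induced frame $\lambda''$. The other atoms of $C$ keep their levels and induced frames.
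\end{lemma}

Write $(p,\lambda)\to(q,\lambda')$ if, under $\lambda$, some rule for $p$ has an atom with predicate $q$ and induced frame $\lambda'$.

\begin{lemma}\label{lem:finite}
In a system of bounded lag, only finitely many pairs are reachable by $\to$ from any given pair.
\end{lemma}

\subsection{Soundness and Completeness}

\noindent{\bf Soundness.} This direction holds without any assumption on the lag.

\begin{lemma}\label{lem:local}
A counterexample to the consequent of {\rm(U)} is a counterexample to its antecedent. If $\vec u$ is a counterexample to the consequent of {\rm(SB)}, then either $\vec u$ is a counterexample to the right antecedent, or the left antecedent has a counterexample of smaller height.
\end{lemma}

\begin{theorem}\label{thm:sound}
In any system in the sense of Definition~\ref{def:system}, every provable sequent is valid.
\end{theorem}

\noindent{\bf Completeness.} A monomial can build a function from functions of fewer arguments in two ways: by multiplying them, and by requiring one argument to be a term over the others. Our generators are chosen modulo everything obtained in these ways.

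Let $I$ be a finite set of positive integers. We use variables $x_i$, $i\in I$, for the coordinates of $\T^I$. For $B\subseteq I$, the tuple $\vec x_B$ lists the $x_i$ with $i\in B$ in increasing order.

\begin{definition}
A \emph{wall} in $\T^I$ is the solution set of an equation $x_i\approx s$, where $s$ is a term over the variables other than $x_i$. A set is \emph{thin} if finitely many walls cover it. A function on $\T^I$ \emph{splits} if it has the form $F_1(\vec x_B)F_2(\vec x_{I\setminus B})$ with $\emptyset\neq B\subsetneq I$.

For $k\geq1$, let $\mathcal{N}_k\subseteq\F_k$ be the span of the functions that split or have thin support. Fix a basis of $\F_k/\mathcal{N}_k$ and a representative in $\F_k$ of each basis element. These representatives are the \emph{generators} of arity $k$.
\end{definition}

The choice need not be effective. It serves only to show that a proof exists. A \emph{product over $I$} is given by a partition of $I$ and a generator $g_B$ of arity $|B|$ for each block $B$. It denotes the function $\prod_Bg_B(\vec x_B)$.

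\begin{lemma}\label{lem:products}
No nontrivial linear combination of distinct products over $I$ has thin support.
\end{lemma}

We now regard each generator as a new predicate that denotes itself.

\begin{definition}
A monomial is \emph{$\lambda$-aligned} if all its predicates are generators and, under $\lambda$, all its atoms have the standard induced frame. It is \emph{$(\lambda,D)$-normal} if, moreover, all its atoms have level $D$.
\end{definition}

\begin{lemma}\label{lem:basis}
Let $\lambda=(o,\prec)$ be a frame of arity $k$ and let $D\geq\max o$. Every function in $\F_k$ is denoted by exactly one linear combination of $(\lambda,D)$-normal monomials.
\end{lemma}

For a generator $g$, let $\df(g)$ be the combination of $(\std,1)$-normal monomials that denotes $g$. These monomials are ranked. Apart from being infinite, the generators thus form a system, and its aligned identities need no induction.

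\begin{lemma}\label{lem:unfold}
Let $E$ be a linear combination of $\lambda$-aligned monomials with $\sem{E}=0$. Then finitely many applications of {\rm(U)}, using the definitions $\df(g)$, reduce $\vdash E$ to $\vdash0$.
\end{lemma}

To prove a sequent over $\sys$, we express each predicate by generators, once for each frame in which it is used. By Lemma~\ref{lem:finite} this gives finitely many induction hypotheses. Lemma~\ref{lem:unfold} provides the induction steps.

\begin{theorem}\label{thm:complete}
In a system of bounded lag, every valid sequent has a proof, possibly with auxiliary predicates.
\end{theorem}

\section{Decision Procedures}

Proofs and counterexamples can both be enumerated, so the two preceding theorems give an algorithm.

\begin{theorem}\label{thm:dec}
Given a system of bounded lag and an expression $E$ over it, one can decide whether $\sem{E}=0$. In particular, multiplicity equivalence is decidable for systems of bounded lag, and hence for all flat systems.
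\end{theorem}

The algorithm is not given a bound on the lag. On a system of unbounded lag it may fail to stop, but any answer it returns is correct.

\begin{corollary}\label{cor:unamb}
For plain systems of bounded lag, the following are decidable:
\begin{enumerate}
\item whether two unambiguous predicates are equivalent;
\item whether $L_1\times\cdots\times L_k\subseteq\mu\sys(q)$, for an unambiguous predicate $q$ and regular tree languages $L_1,\ldots,L_k$.
\end{enumerate}
\end{corollary}

Unambiguity is a promise here, since it is undecidable. It holds, for instance, when distinct rules for the same predicate never have heads with a common instance. Without the promise, the algorithm for item~1 still stops. It returns a proof of equivalence, a tuple that separates the predicates, or a tuple with two unfolding trees. By Theorem~\ref{thm:undec}, item~1 fails if one of the predicates may have two unfolding trees per tuple, and also if equivalence is replaced by entailment.

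\begin{remark}
Theorem~\ref{thm:dec} does not extend to the disequality constraints that \cite{IS17} allows. Let $p,q$ be unary predicates of a plain flat system. Give a new predicate $s$ the three rules $s(g(x),g(y),z)\leftarrow\phi,p(x),q(y)$, where $\phi$ is $z\approx x$, or $z\approx y$, or $z\not\approx x\wedge z\not\approx y$. Give $s'$ the same rule with $\phi=\top$. These rules are ranked and non-filtering, and their subgoals are unary. The numbers of unfolding trees of $s$ and $s'$ differ exactly on the tuples $(g(u),g(u),u)$ with $u\in\mu\sys(p)\cap\mu\sys(q)$. Whether such a tuple exists is undecidable by Theorem~\ref{thm:undec}.
\end{remark}

\section{Conclusions}

For ranked systems of bounded lag whose constraints equate goal variables with terms, multiplicity equivalence has a sound and complete cyclic proof system and is decidable. Neither the non-overlapping condition nor fvi is needed, although entailment is undecidable once fvi alone is dropped. The completeness proof uses only that $\mathbb{Q}$ is a field.

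Three questions remain open. We have no explicit bound on the size of proofs, and hence no complexity bound. We do not know whether auxiliary predicates can be avoided. Finally, we do not know whether multiplicity equivalence is decidable without bounded lag, as it is for words \cite{HK91}.

\appendix
\section{Additional Material}

\subsection{Proof of Theorem~\ref{thm:undec}}

We use the classical device of checking the odd and the even steps of a computation separately \cite{Har67}. Let $M$ be a deterministic Turing machine. Encode a configuration on a finite tape segment as a nonempty word over an alphabet $\Gamma$, and a word $b_1\cdots b_n$ as the term $b_1(\cdots b_n(e))$. Consider the following sets.
\begin{itemize}
\item $\pr{halt}$ is the set of halting configurations.
\item $\pr{step}$ contains the pairs $(w,w')$ of configurations of equal length such that $w'$ is the successor of $w$, or $w=w'$ is halting.
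\item $\pr{first}$ contains the pairs of $\pr{step}$ in which $w$ is initial, with a blank tape.
\item $\pr{nostep}$ is the complement of $\pr{step}$ in $\Gamma^+\times\Gamma^+$.
\end{itemize}
For each of the three binary relations $\rho$ and each $b\in\Gamma$, let $\rho_b=\{(w,w')\mid(bw,w')\in\rho\}$. This relation is recognized by a deterministic automaton that reads both words in parallel. Such an automaton translates into flat rules for unambiguous predicates: a transition from $s$ to $s'$ on $(b,b')$ becomes $s(b(x),b'(y))\leftarrow s'(x,y)$, and unary predicates take over when one word ends. The regular set $\pr{halt}$ is treated likewise.

Let $c$ be a binary symbol, used to build lists that end in $e$. A rule of the form $r(c(x,c(y,z)))\leftarrow\rho(x,y),s(z)$ below abbreviates the flat rules
\[r(c(x,x'))\leftarrow r'(x,x'),\qquad r'(b(x),c(y,z))\leftarrow\rho_b(x,y),s(z)\quad(b\in\Gamma),\]
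where $r'$ is fresh. Take $\pr{all}$, the rules $\pr{nil}(e)\leftarrow\top$ and $r_1(e)\leftarrow\top$, and
\[
\begin{array}{l@{\qquad}l}
p(c(x,c(y,z)))\leftarrow\pr{first}(x,y),p_1(z) & p_1(c(x,z))\leftarrow\pr{halt}(x),\pr{nil}(z)\\
p_1(c(x,c(y,z)))\leftarrow\pr{step}(x,y),p_1(z) & q(c(x,z))\leftarrow\pr{all}(x),q_1(z)\\
q_1(c(x,c(y,z)))\leftarrow\pr{step}(x,y),q_1(z) & r(c(x,z))\leftarrow\pr{all}(x),r_1(z)\\
q_1(c(x,c(y,z)))\leftarrow\pr{nostep}(x,y),\pr{all}(z) & \\
r_1(c(x,c(y,z)))\leftarrow\pr{step}(x,y),r_1(z). &
\end{array}
\]
Different rules for the same predicate derive disjoint sets, so $p$, $q$ and $r$ are unambiguous.

The predicate $p$ holds of the lists $w_1,\ldots,w_{2n+1}$, $n\geq1$, in which $w_1$ is initial with a blank tape, $w_{2n+1}$ is halting, and $(w_{2i-1},w_{2i})\in\pr{step}$ for all $i\in[n]$. Such a list satisfies $r$ iff $(w_{2i},w_{2i+1})\in\pr{step}$ for all $i\in[n]$, and satisfies $q$ iff it does not satisfy $r$. A halting run can be padded to odd length by repeating its last configuration. Hence $M$ does not halt on the blank tape iff $p$ and $r$ are disjoint, iff $p$ entails $q$. This proves item~1.

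For item~2, compare $q$ with a predicate whose definition is $\df(p)+\df(q)$. For item~3, take a predicate whose definition is $\df(p)+\df(r)$.\qed

\subsection{Proof of Lemma~\ref{lem:tests}}

If all variables of $A$ have depth $d$ in $C$, then a variable of depth $d'$ in $C'$ has depth $d+d'$ in $C[A/C']$. The first claim follows by induction on partial unfoldings.

Now assume that no head repeats a variable. Build a graph with vertices $(p,i,j)$, where $i$ and $j$ are argument indices of $p$. Suppose that a rule for $p$ has head $\vec t$ and an atom $q(\vec z)$, that $z_{i'}$ occurs in $t_i$ at depth $d$, and that $z_{j'}$ occurs in $t_j$ at depth $d'$. Then add an edge of weight $d-d'$ from $(p,i,j)$ to $(q,i',j')$.

By induction, the weights of paths are exactly the differences between the depths of two variables of one atom in a partial unfolding. They are bounded iff every cycle has weight zero. Exchanging the two indices negates weights, so it suffices to test for a negative cycle, which takes polynomial time.\qed

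\subsection{Proof of Lemma~\ref{lem:compose}}

Let $A=q(z_1,\ldots,z_m)$ have anchors $\alpha_1,\ldots,\alpha_m$. Distinct occurrences of variables are leaves of the head, so none is a prefix of another. Therefore the map $\iota(j\beta)=\alpha_j\beta$, from positions of $C'$ under $\lambda'$ to positions of $C[A/C']$ under $\lambda$, preserves the order. By the definition of $\lambda'$, it takes $\lambda'$-depth $d$ to $\lambda$-depth $\ell+d$.

Let $y$ be a variable of $C'$. Its occurrences in $C[A/C']$ are the positions $\alpha\beta$ such that, for some $j$, $\alpha$ is an occurrence of $z_j$ in $C$ and $j\beta$ is an occurrence of $y$ in $C'$. If $\alpha\neq\alpha_j$, then the occurrence $\alpha_j\beta$ either has smaller $\lambda$-depth than $\alpha\beta$, or has the same $\lambda$-depth and precedes it. So the anchor of $y$ lies in the image of $\iota$, and $\iota$ maps anchors to anchors. This proves the first claim. The second holds because the other variables of $C$ keep their occurrences.\qed

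\subsection{Proof of Lemma~\ref{lem:finite}}

Let $L$ bound the lag, and let $(q,(o',\prec'))$ be reachable from $(p,\lambda)$, where $\lambda=(o,\prec)$. By Lemma~\ref{lem:compose} and induction, $(o',\prec')$ is the frame induced under $\lambda$ on an atom of a partial unfolding of $p$. A variable of depth $d$ has an anchor whose $\lambda$-depth lies between $d$ and $d+\max o$. Hence $\max o'\leq L+\max o$, which leaves finitely many frames for each predicate.\qed

\subsection{Proof of Lemma~\ref{lem:local}}

The claim for (U) follows from (\ref{eq:subst}), since $\sem q=\sem{\df(q)}$. For (SB), suppose that $\vec u$ is not a counterexample to the right antecedent. Then $\sem{C}(\vec u)\neq\sem{C[A/H]}(\vec u)$. By (\ref{eq:subst}), $\vec u$ is an instance $\vec t\sigma$ of the head of $C$, and $\sem{q}(\vec z\sigma)\neq\sem{H}(\vec z\sigma)$. By the side condition, each component of $\vec z\sigma$ is a proper subterm of a component of $\vec u$. So $\vec z\sigma$ is a counterexample of smaller height to the left antecedent.\qed

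\subsection{Proof of Theorem~\ref{thm:sound}}

Interpret all predicates in the extended system $\sys'$. This does not change the values of those in $\sys$. Suppose that the root has a counterexample. Walk through the proof, moving at (U) and (SB) to the antecedent and counterexample given by Lemma~\ref{lem:local}, and at (ID) to the pivot, with the same counterexample. The walk never meets (AX), so it is infinite. Heights never increase, and they decrease on progress edges. Hence progress edges are taken finitely often.

The tree is finite, so some backlink, from a leaf $u$ to its pivot $v$, is taken infinitely often. Choose a progress edge on the path from $v$ to $u$, and let $w$ be its target. The subtree rooted at $w$ contains $u$ but not $v$. A backlink leads to an ancestor of its source, so it cannot enter this subtree from outside. Thus the walk takes the chosen edge each time it travels from $v$ to $u$, a contradiction.\qed

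\subsection{Proof of Lemma~\ref{lem:products}}

We use induction on $|I|$. If $I=\emptyset$, the only product is the constant $1$ on a one-point set, which has no walls.

Let $I\neq\emptyset$, and suppose that a nontrivial combination $F$ vanishes outside walls $W_1,\ldots,W_n$, each given by an equation. Fix $i_0\in I$, and group the products by the block that contains $i_0$ and its generator:
\[F=\sum_{(B,g)}g(\vec x_B)\,F_{B,g}(\vec x_{I\setminus B}).\]
The sum is finite, every $B$ contains $i_0$, and every $F_{B,g}$ is a nontrivial combination of distinct products over $I\setminus B$. Choose a pair $(B_0,g_0)$ of this sum with $|B_0|$ as large as possible.

The equations that mention no variable of $\vec x_{B_0}$ define a thin subset of $\T^{I\setminus B_0}$. By the induction hypothesis, there is a point $\vec v$ outside this subset with $F_{B_0,g_0}(\vec v)\neq0$. Let $F'$ be the function on $\T^{B_0}$ obtained from $F$ by fixing $\vec x_{I\setminus B_0}=\vec v$.

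We claim that $F'$ has thin support. Consider what one of the equations $x_i\approx s$ becomes when $\vec v$ is substituted.
\begin{itemize}
\item If it mentions no variable of $\vec x_{B_0}$, it is false, by the choice of $\vec v$.
\item If $i\in B_0$, it defines a wall of $\T^{B_0}$.
\item If $i\notin B_0$ and $s$ contains some $x_j$ with $j\in B_0$, it forces $x_j$ to be one of the finitely many subterms of $v_i$. Its solutions then lie in finitely many walls.
\end{itemize}
This proves the claim.

Next consider a summand with $B\neq B_0$. After the substitution, it is a function of $\vec x_{B\cap B_0}$ times a function of $\vec x_{B_0\setminus B}$. The first index set contains $i_0$, and the second is nonempty by the choice of $B_0$. So the summand splits. Subtracting all such summands from $F'$ gives
\[\sum_gF_{B_0,g}(\vec v)\,g\ \in\ \mathcal{N}_{|B_0|}.\]
The coefficient of $g_0$ is nonzero. This contradicts the independence of the generators modulo $\mathcal{N}_{|B_0|}$.\qed

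\subsection{Proof of Lemma~\ref{lem:basis}}

We first treat $\lambda=\std$ and $D=0$, for all $k\geq0$, and say \emph{normal} for $(\std,0)$-normal. In a normal monomial every anchor has depth $0$, so it is an index $i\in[k]$. Name the variable with anchor $i$ as $x_i$, and let $I$ be the set of anchors. With these names, the normal monomials are exactly those such that
\begin{itemize}
\item the head $\vec t$ consists of terms over $\vec x_I$, with $t_i=x_i$ for $i\in I$;
\item $t_i=x_j$ implies $j\leq i$;
\item the atoms form a product over $I$.
\end{itemize}

\noindent\emph{Existence.} We use induction on $k$. For $k=0$, the empty monomial denotes $1$. For $k\geq1$, the space $\F_k$ is spanned by the generators, the functions that split, and the functions supported in a single wall. We treat the three kinds in turn.

A generator $g$ is denoted by the normal monomial $\mono{\vec x}{g(\vec x)}$.

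For a function $F_1(\vec x_B)F_2(\vec x_{[k]\setminus B})$, expand both factors by the induction hypothesis. Given one normal monomial from each expansion, interleave their heads according to $B$ and take all their atoms. The result is normal and denotes their product.

Let $F$ be supported in the wall $x_i\approx s$. If $s$ is a variable $x_j$, we may assume $j<i$ by symmetry. On the wall, $F$ is a function of the coordinates other than $i$. Expand this function by the induction hypothesis. In each head $(t_j)_{j\neq i}$, insert as $i$-th component the term obtained from $s$ by replacing every $x_j$ with $t_j$. The new combination denotes $F$. The inserted term is a variable only if it repeats an earlier component, so the monomials remain normal.

\smallskip
\noindent\emph{Uniqueness.} Suppose that a nontrivial combination of distinct normal monomials denotes $0$. Among the heads that occur in it, choose one, $\vec t$, whose set $I$ of anchors is as large as possible. We evaluate the combination on the instances of $\vec t$, which are parametrized by the values $\vec v\in\T^I$ of $\vec x_I$. The monomials with head $\vec t$ contribute a nontrivial combination $F(\vec v)$ of distinct products over $I$.

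Let $\vec t'\neq\vec t$ be another head that occurs, with anchors $I'$. Let $\theta$ substitute $t_j$ for $x_j$, for all $j\in I'$. The instance of $\vec t$ given by $\vec v$ is also an instance of $\vec t'$ iff $\vec v$ solves $\vec t\approx\vec t'\theta$.

The two sides of this equation differ syntactically. For suppose that they are equal, and let $i\in I$. Then $t'_i\theta=x_i$, so $t'_i=x_j$ and $t_j=x_i$ for some $j\in I'$. Normality gives both $j\leq i$ and $i\leq j$, whence $i\in I'$. So $I\subseteq I'$, and $I=I'$ by the choice of $\vec t$. Then $\theta$ is the identity and $\vec t'=\vec t$, which was excluded.

At a minimal position of disagreement, we find either two different function symbols, or a variable $x_i$ against a term $s\neq x_i$. In the first case, and in the second if $x_i$ occurs in $s$, there is no solution. Otherwise all solutions lie in the wall $x_i\approx s$. Thus the monomials with heads other than $\vec t$ contribute only on a thin set of values $\vec v$. So $F$ has thin support, contrary to Lemma~\ref{lem:products}.

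\smallskip
\noindent\emph{The general case.} Call a $k$-tuple $\vec c$ of terms a \emph{top} if its positions of $\lambda$-depth less than $D$ carry function symbols, and its positions of $\lambda$-depth $D$ carry distinct variables $y_1,\ldots,y_{m(\vec c)}$, in this order under $\lambda$. Since $\Sigma$ is finite and $D\geq\max o$, there are finitely many tops, and every ground tuple is an instance of exactly one. Hence
\[\F_k\cong\bigoplus_{\vec c}\F_{m(\vec c)}.\]

A $(\lambda,D)$-normal monomial has no variable at $\lambda$-depth less than $D$. Its head is therefore $\vec c[\vec y/\vec s]$ for a unique top $\vec c$ and tuple $\vec s$. The embedding of the positions of $\vec s$ into those of $\vec c[\vec y/\vec s]$ preserves the order and takes depth $d$ to $\lambda$-depth $D+d$. So, for any list $\mathcal{A}$ of atoms, $\mono{\vec c[\vec y/\vec s]}{\mathcal{A}}$ is $(\lambda,D)$-normal iff $\mono{\vec s}{\mathcal{A}}$ is normal. The first monomial denotes the element of the summand for $\vec c$ that is denoted by the second. The lemma follows by applying the case already proved to each summand.\qed

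\subsection{Proof of Lemma~\ref{lem:unfold}}

Let $\lambda=(o,\prec)$. Choose $D$ at least as large as $\max o$ and as every level occurring in $E$. Let $A=g(\vec z)$ be an atom of level $\ell$ in a $\lambda$-aligned monomial $C$. The induced frame of $A$ is $\std$, and the monomials of $\df(g)$ are $(\std,1)$-normal. By Lemma~\ref{lem:compose}, the monomials of $C[A/\df(g)]$ are $\lambda$-aligned, and the atoms that replace $A$ have level $\ell+1$. Each of these monomials has one atom of level $\ell$ fewer than $C$.

So finitely many applications of (U) remove all atoms of level $0$, then all atoms of level $1$, and so on up to level $D-1$. The resulting expression $E'$ is a combination of $(\lambda,D)$-normal monomials. By (\ref{eq:subst}), $\sem{E'}=\sem{E}=0$. By Lemma~\ref{lem:basis}, $E'$ is the expression $0$.\qed

\subsection{Proof of Theorem~\ref{thm:complete}}

Let $\sys$ have bounded lag and let $\sem{E}=0$. By unfolding each atom of $E$ once, we may assume that all monomials of $E$ are ranked. Until the last step of the proof, generators denote themselves and have the definitions $\df(g)$.

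For each predicate $q$ of $\sys$ and each frame $\lambda=(o,\prec)$ of its arity, let $H_{q,\lambda}$ be the combination of $(\lambda,\max o)$-normal monomials that denotes $\sem{q}$. It exists by Lemma~\ref{lem:basis}. Call $\vdash q-H_{q,\lambda}$ the \emph{hypothesis} for $(q,\lambda)$.

\smallskip
\noindent\emph{One step.} Let $F$ be a combination of ranked monomials over $\sys$, and let $H$ be a combination of $\lambda$-aligned monomials with $\sem{F}=\sem{H}$. We construct a finite derivation of $\vdash F-H$ from hypotheses.

Use (SB) to replace the atoms of $F$ one after another. An atom with predicate $q$ and induced frame $\lambda'$ under $\lambda$ is replaced by $H_{q,\lambda'}$. The atoms not yet replaced keep the occurrences of their variables. So they continue to satisfy the side condition of (SB), and their induced frames do not change. By Lemma~\ref{lem:compose}, all new atoms have the standard induced frame under $\lambda$.

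The final expression is thus a combination of $\lambda$-aligned monomials. It denotes $0$ by (\ref{eq:subst}), so Lemma~\ref{lem:unfold} and (AX) close this branch. The leaves that remain open are the left antecedents of the applications of (SB). Each is the hypothesis for the predicate and induced frame of an atom of $F$, and we label it with that pair.

\smallskip
\noindent\emph{Closing the cycles.} Start with the derivation for $F=E$, $H=0$ and $\lambda=\std$. Consider an open leaf labelled $(q,\lambda)$. If a proper ancestor has the same label, close the leaf by (ID). This is allowed because the edge into the leaf is a progress edge. Otherwise apply (U) to obtain $\vdash\df(q)-H_{q,\lambda}$, and attach the derivation for $F=\df(q)$ and $H=H_{q,\lambda}$. The new open leaves are labelled by $\to$-successors of $(q,\lambda)$.

By Lemma~\ref{lem:finite}, only finitely many labels can occur, and each is expanded at most once on any branch. The construction therefore ends with a finite tree without open leaves.

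\smallskip
\noindent\emph{The auxiliary predicates.} Let $G$ be the finite set of generators to which (U) is applied in this tree. Extend $\sys$ by a predicate with definition $\df(g)$ for each $g\in G$. Finitely many other generators occur in the rule instances of the tree or in these definitions. Add each of them as a predicate with definition $0$. The result is a system $\sys'$ in the sense of Definition~\ref{def:system}.

In $\sys'$, the auxiliary predicates need no longer denote the generators. The inference rules are syntactic, however, and only (U) refers to definitions. Every definition used by (U) has been kept. So the tree is a proof of $\vdash E$ over $\sys'$.\qed

\subsection{Proof of Theorem~\ref{thm:dec}}

Run two searches in parallel. One enumerates ground tuples and evaluates $\sem{E}$ on them. The other enumerates finite extensions of $\sys$ together with finite trees of rule instances, and checks whether they form a proof of $\vdash E$. If $\sem{E}\neq0$, the first search succeeds and, by Theorem~\ref{thm:sound}, the second does not. If $\sem{E}=0$, the second succeeds by Theorem~\ref{thm:complete}. Flat systems have bounded lag by Lemma~\ref{lem:tests}.\qed

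\subsection{Proof of Corollary~\ref{cor:unamb}}

For item~1, apply Theorem~\ref{thm:dec} to $p-q$.

For item~2, add $\pr{all}$ to the system. Take a complete deterministic bottom-up tree automaton that recognizes each $L_i$ with a set $P_i$ of final states. Introduce a predicate $r^{\vec s}$ for each predicate $r$ and each tuple $\vec s$ of states of its arity. For each rule $r(\vec t)\leftarrow r_1(\vec z_1),\ldots,r_n(\vec z_n)$ and each map $\eta$ from its variables to states, add the rule
\[r^{\vec s}(\vec t)\leftarrow r_1^{\eta(\vec z_1)}(\vec z_1),\ldots,r_n^{\eta(\vec z_n)}(\vec z_n),\]
where $\vec s$ is the value of $\vec t$ in the automaton under $\eta$.

By induction on height, $\sem{r^{\vec s}}$ agrees with $\sem{r}$ on the tuples that evaluate to $\vec s$, and is zero elsewhere. Erasing superscripts maps partial unfoldings to partial unfoldings, so the lag remains bounded. Since $q$ is unambiguous, the inclusion holds iff
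\[\sum_{\vec s\in P_1\times\cdots\times P_k}\Bigl(q^{\vec s}-\mono{\vec z}{\pr{all}^{s_1}(z_1),\ldots,\pr{all}^{s_k}(z_k)}\Bigr)\]
denotes $0$. This is decidable by Theorem~\ref{thm:dec}.\qed

\end{document}
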